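# Sharp Time Horizons for the Mean-Field Control of Time-Varying Epidemic-Like Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed time interval, the optimal cost of a controlled epidemic-like (SIS) process is known to converge to that of its mean-field limit. We determine how the error depends jointly on the population size $n$ and the horizon $T$. We treat multigroup processes with rates bounded above and away from zero, positive initial infected fractions, and normalized Lipschitz costs. Our upper bounds allow arbitrary time dependence. Our lower bounds assume that the extreme growth rates $\gamma_-\le\gamma_+$ of the linearized system are uniformly attained, as they are for periodic rates. When neither growth rate is zero, we find the worst-case error up to constant factors for all $T\ge1$. In particular, if $\gamma_-<0<\gamma_+$, it vanishes exactly when $(1/|\gamma_-|+1/\gamma_+)\log n-T\to\infty$. In the critical cases our bounds match for one group and are best possible over the multigroup class. Finally, when $\gamma_-<0$ and infection never lowers the cost, a cutoff at one infected individual makes the approximation of bounded time-averaged costs valid uniformly in $T$.

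## I. Introduction

Deterministic models have guided the analysis of epidemics since Bernoulli, and the limit theorems of Kurtz [1, Chapter 11] explain their accuracy for large populations over bounded time intervals. Lu, Squillante and Wu [2, Theorem III.2], [3] gave a version of this principle for controlled processes with time-varying rates. For a fixed horizon, the optimal cost of the stochastic system converges to that of the limiting dynamical system, and the optimal control of the limit is asymptotically optimal.

Long horizons raise a difficulty that this theorem does not address. A controller may push the deterministic infected population far below one individual, after which it can recover although the stochastic epidemic has ended. This defect of deterministic models is familiar from Mollison's "atto-fox" [4]. The question is for how long, and how accurately, the deterministic control problem can be trusted.

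For a fixed horizon, Gast, Gaujal and Le Boudec [5] obtained explicit error bounds, and Cecchin [6] proved the rate $n^{-1/2}$ for finite-state mean-field control. The Gronwall factor $e^{LT}$ in [5] confines such estimates to horizons that are a small multiple of $\log n$. Long-horizon results exist under ergodicity [7], linear-quadratic structure [8] or convexity [9]. These do not cover epidemics, whose disease-free state is absorbing and may be unstable. For SIS processes without control, extinction times have been analyzed in constant [10], [11] and randomly switched [12] environments.

We study the multigroup version of the epidemic process of [2] under arbitrary adaptive policies. For fixed $T$ our bounds have the known order $n^{-1/2}$. Our contribution is the dependence on $T$, bounded from both sides, which yields necessary and sufficient conditions for the validity of the limit. The longest valid horizon can be logarithmic, polynomial, exponential or unlimited. The proofs use the SIS structure, and we make no claim for the arbitrary density-dependent intensities also considered in [2], [3].

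Several tools come from earlier work. Driving the dynamical system with the random actions of the stochastic one is a device of [5]. The dynamical system is that of Lajmanovich and Yorke [13], and extremal Lyapunov exponents were used for its switched version in [14]. Its monotonicity and subhomogeneity are classical (see [12]), as are the resulting nonexpansiveness in Thompson's metric and the use of negative moments to prove persistence.

Section II describes the model, and §III states the main results. Section IV analyzes the dynamical system, §V contains the probabilistic proofs, and §VI gives two examples.

## II. Epidemic-Like Stochastic Processes

### A. Mathematical Model

There are $d$ groups of $n$ individuals each. The vector $Z_n(t)$ of infected fractions lies in $\Omega_n=\{0,1/n,\dots,1\}^d\subset\Omega=[0,1]^d$. We write $|\cdot|$ for the $\ell^1$ norm and order vectors coordinatewise.

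Actions belong to a Polish space $U$. The infection rates $\Lambda=(\lambda_{ij}(t,u))$ and the cure rates $\mu_i(t,u)$ are measurable in $t$, continuous in $u$, and take values in $[a,b]$ with $a>0$. The transitions are
$$z\to z+e_i/n\ \text{ at rate } n(1-z_i)(\Lambda z)_i,\qquad z\to z-e_i/n\ \text{ at rate } n\mu_iz_i .$$
The case $d=1$ is the epidemic process of [2]. The initial state $z_0\in\Omega_n$ has all coordinates at least $\varepsilon_0>0$.

A *policy* is a $U$-valued process that is predictable for a filtration $(\mathcal F_t)$ in which $Z_n$ has these intensities. A *control* is a deterministic measurable $U$-valued function.

Put $A=\Lambda-\operatorname{diag}\mu$ and $Q(z)_i=z_i(\Lambda z)_i$. The mean-field system is
$$\dot Z=F(Z):=AZ-Q(Z),\qquad Z(0)=z_0,\tag{1}$$
with coefficients evaluated at $(t,u(t))$. Under a policy, (1) is solved along each path of $u$. Let $\psi_{t,s}$ be its flow, let $\Phi(t,s)$ be the fundamental matrix of $\dot v=Av$, and set $G(t,s)=|\Phi(t,s)\mathbf 1|$. We use two conditions on constants $\gamma_-\le\gamma_+$ and $K$.

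**(A1)** For every control and all $s\le t$, $\ K^{-1}e^{\gamma_-(t-s)}\le G(t,s)\le Ke^{\gamma_+(t-s)}$.

**(A2)** For all $s\le t$, some control has $G(t,s)\le Ke^{\gamma_-(t-s)}$, and some control has $G(t,s)\ge K^{-1}e^{\gamma_+(t-s)}$. We call these controls *minimal* and *maximal* on $[s,t]$.

Condition (A1) always holds for some constants. For periodic or time-independent rates, there are constants satisfying both conditions (Lemma IV.1). If also $d=1$, then $\gamma_-$ and $\gamma_+$ are the time averages of $\inf_u(\lambda-\mu)$ and $\sup_u(\lambda-\mu)$.

Positive constants $c,C,n_0$ depend only on $d,a,b,K,\gamma_\pm,\varepsilon_0$. We write $f\asymp g$ for $cg\le f\le Cg$, and we assume $n\ge n_0$ throughout.

### B. Optimal Control

Let $c_1(t,z,u)$ and $c_2(z)$ be bounded measurable costs, Lipschitz in $z$ with constants $L_1(t)$ and $L_2$. They are *normalized* on $[0,T]$ if $\int_0^TL_1+L_2\le1$. After scaling, this covers time-averaged, discounted and terminal costs. Define
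$$J_n(u)=\mathbb E\Big[\int_0^Tc_1(t,Z_n(t),u(t))\,dt+c_2(Z_n(T))\Big],$$
and let $J(u)$ be the corresponding cost of (1). Let $J_n^*$ be the infimum of $J_n$ over policies and $J^*$ the infimum of $J$ over controls. We study three quantities:

- $\Delta_n(T)$ is the supremum of $|J_n^*-J^*|$ over horizons at most $T$ and normalized costs.
- $E_n(T)$ is the supremum of $\mathbb E|Z_n(t)-Z(t)|$ over policies and $t\le T$.
- $p_n(T)$ is the supremum of $\mathbb P(Z_n(T)=0)$ over policies.

Every policy satisfies $|J_n(u)-\mathbb EJ(u)|\le E_n(T)$. Each control is a policy, and each path of a policy is a control. Hence, for every control $u$,
$$\Delta_n(T)\le E_n(T),\qquad J_n(u)-J_n^*\le J(u)-J^*+2E_n(T).\tag{2}$$
Thus a bound on $E_n$ also bounds the loss from using a mean-field optimal control in the finite system.

## III. Mean-Field Limits

### A. Controlled Stochastic Processes

When $\gamma_-<0<\gamma_+$, put $\tau_*=1/|\gamma_-|+1/\gamma_+$. Our main result is the following.

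**Theorem III.1.** *Let $T\ge1$, and define $\underline B$ and $\overline B$ by the table.*

| Case | Growth rates | $\underline B$ | $\overline B$ |
|---|---|---|---|
| (a) | $\gamma_+<0$ | $n^{-1/2}$ | $\underline B$ |
| (b) | $\gamma_-<0<\gamma_+$ | $\min\{1,\ n^{-1/2}e^{T/(2\tau_*)}\}$ | $\underline B$ |
| (c) | $\gamma_->0$ | $n^{-1/2}+p_n(T)$ | $\underline B$ |
| (d) | $\gamma_-=0<\gamma_+$ | $\min\{1,\ Tn^{-1/2}\}$ | $\min\{1,\ T^{3/2}n^{-1/2}\}$ |
| (e) | $\gamma_+=0$ | $n^{-1/2}$ | $\min\{(T/n)^{1/2},\ n^{-1/3}\}$ |

1. *Under (A1), $\Delta_n(T)\le E_n(T)\le C\overline B$. If $d=1$, then $E_n(T)\le C\underline B$ in every case.*
2. *Under (A1) and (A2), $\Delta_n(T)\ge c\underline B$.*
3. *In each of (d) and (e), there is a time-independent model with $d=2$ for which $\Delta_n(T)\asymp\overline B$.*
4. *Under (A1), in case (c), $\ 1-(1-e^{-Cn})^{\lfloor T\rfloor}\le p_n(T)\le CTe^{-cn}$.*

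In particular, the coupling error is at least of order $n^{-1/2}$, so the order $1/n$ mentioned in passing in the proof in [3] cannot hold. The valid horizons can be read from the table.

**Corollary III.2.** *Assume (A1) and (A2), and let $T_n\ge1$. Then $\Delta_n(T_n)\to0$*

- *always, if $\gamma_+\le0$;*
- *if and only if $\tau_*\log n-T_n\to\infty$, in case (b);*
- *if and only if $p_n(T_n)\to0$, in case (c);*
- *if and only if $T_n=o(\sqrt n)$, in case (d) with $d=1$.*

*In case (d) with $d\ge2$, $T_n=o(n^{1/3})$ is sufficient and $T_n=o(\sqrt n)$ is necessary.*

For $d=1$ and time-independent rates, the threshold in (c) is explicit. Put $\mathcal R=\inf_u\lambda/\mu>1$ and $I=\log\mathcal R-1+1/\mathcal R$. By [10], the uncontrolled chain with ratio $\mathcal R$, started from a positive fraction, has extinction time $e^{n(I+o(1))}$ in probability. In the clock $\int\mu\,dt$, every controlled chain dominates this one, and constant actions approach the ratio $\mathcal R$. Hence $\Delta_n(e^{\alpha n})\to0$ for $0<\alpha<I$, and this fails for $\alpha>I$.

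### B. A Limit for All Horizons

Let $J_n^\flat$ be the optimal value of the deterministic problem in which $Z$ is reset to $0$ as soon as $|Z|\le1/n$.

**Theorem III.3.** *Assume (A1) and (A2) with $\gamma_-<0$. Let $c_2=0$ and $c_1=g/T$, where $g$ takes values in $[0,1]$, is $1$-Lipschitz in $z$, and satisfies $g(t,z,u)\ge g(t,0,u)$. Then, for all $T\ge1$,*
$$|J_n^*-J_n^\flat|\le C\,\frac{\log\log n}{\log n}.$$
*Moreover, some deterministic control achieves $J_n^*$ within the same bound.*

## IV. Epidemic-Like Dynamical Systems

Call a vector $x$ *balanced* if $x_i\asymp|x|$ for all $i$.

**Lemma IV.1.** *Fix a control, times $s\le r\le t$, and $x\in\Omega\setminus\{0\}$.*

*(i) All column sums of $\Phi(t,s)$ are $\asymp G(t,s)$, and $G(t,s)\asymp G(t,r)G(r,s)$. For periodic rates, (A1) and (A2) hold with suitable constants.*

*(ii) We have*
$$\frac1{|\psi_{t,s}(x)|}\asymp\frac1{|x|\,G(t,s)}+\int_s^t\frac{dr}{G(t,r)}.\tag{3}$$
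*The vector $\psi_{t,s}(x)$ is balanced if $t-s\ge1$, and $Z(t)$ is balanced for all $t\ge0$.*

*(iii) Let $x'\in\Omega$ and $\zeta\ge0$. If $x'\ge(1-\zeta)x$, then $\psi_{t,s}(x')\ge(1-\zeta)\psi_{t,s}(x)$. If $x'\le(1+\zeta)x$, then*
$$\psi_{t,s}(x')\le\Big(1+\zeta e^{-a\int_s^t|\psi_{r,s}(x)|dr}\Big)\psi_{t,s}(x).$$

*Proof.* (i) Adding $b$ times the identity to $A$ gives a matrix with entries in $[a,2b]$. Hence $\Phi\ge0$, its column sums are $\asymp1$ over intervals of length at most $1$, and all its entries are $\asymp1$ over intervals of length $1/2$. For $t-s\ge1$, factoring out the first and last half-units of time shows that all entries of $\Phi(t,s)$ are comparable. This gives the first two claims.

Controls can be concatenated, so the supremum $G_+$ and the infimum $G_-$ of $G$ over controls are also multiplicative up to constants. If the period is $P$, the sequences $\log G_\pm(kP,0)$ are additive up to a bounded error, and so lie within a constant of linear sequences. Incomplete periods contribute bounded factors. This proves (A1) and (A2).

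(ii) For $w\ge0$ and $z\in\Omega$,
$$F(w)-F(z)=\big[\operatorname{diag}(\mathbf 1-z)\Lambda-\operatorname{diag}(\Lambda w+\mu)\big](w-z).$$
The matrix has nonnegative off-diagonal entries. Thus nonnegative subsolutions and supersolutions of (1) preserve their order relative to solutions in $\Omega$.

Let $v(t)=\Phi(t,s)x$. The function $w=v/(1+\beta\int_s^t|v|)$ solves $\dot w=Aw-\beta|w|w$. Since $a|w|w\le Q(w)\le b|w|w$,
$$\frac{v(t)}{1+b\int_s^t|v|}\le\psi_{t,s}(x)\le\frac{v(t)}{1+a\int_s^t|v|}.\tag{4}$$
Together with (i), this gives (3) and balance for $t-s\ge1$. For $t\le1$ we have $Z_i(t)\ge\varepsilon_0e^{-b}$.

(iii) If $z$ solves (1) and $w=\theta z$ with $\theta$ scalar, then $\dot w-F(w)=\dot\theta z+\theta(\theta-1)Q(z)$. A constant $\theta\in[0,1]$ gives a subsolution. The solution of $\dot\theta=-a|z|(\theta-1)$ with $\theta(s)=1+\zeta$ gives a supersolution. ∎

By (i) and (A1), a control that is minimal or maximal on an interval has $G(t,s)\asymp e^{\gamma_-(t-s)}$ or $G(t,s)\asymp e^{\gamma_+(t-s)}$, respectively, on every subinterval.

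**Lemma IV.2.** *For any controls $u$ and $u'$,*
$$|Z^{u'}(t)-Z^u(t)|\le C\operatorname{Leb}\{r\le t:u'(r)\ne u(r)\}.$$

*Proof.* Let $\ell(t)$ be the measure on the right. Since $Z^u$ is balanced, $|F_i(Z^u)|\le CZ^u_i$ for every action. Also $F(\theta z)\le\theta F(z)$ for $\theta\ge1$. Hence $e^{C\ell}Z^u$ is a supersolution for the control $u'$. By symmetry, $|\log Z_i^{u'}-\log Z_i^u|\le C\ell$. Both coordinates lie in $(0,1]$, so the claim follows. ∎

## V. Mean-Field Analysis

### A. Upper Bounds

Fix a policy and write $dZ_n=F(Z_n)\,dt+dM$. The coordinates of $M$ are orthogonal martingales with jumps of size $1/n$, and
$$aZ_{n,i}/n\le d\langle M_i\rangle/dt\le 2b|Z_n|/n.\tag{5}$$

**Lemma V.1.** *Let $R=\sup_{s\le t\le s+L}|Z_n(t)-\psi_{t,s}(Z_n(s))|$. For $L,\eta>0$,*
$$\mathbb E[R^2\mid\mathcal F_s]\le C_L|Z_n(s)|/n,\qquad \mathbb P(R>\eta\mid\mathcal F_s)\le Ce^{-c_{L,\eta}n}.$$

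*Proof.* Gronwall's inequality gives $R\le C_L\sup_t|M(t)-M(s)|$ pathwise, and also $\mathbb E[|Z_n(t)|\mid\mathcal F_s]\le e^{db(t-s)}|Z_n(s)|$. Apply (5) with Doob's inequality and with Bernstein's inequality for martingales with bounded jumps. ∎

Write $R_k$ for $R$ with $s=k$ and $L=1$. Let $\delta(t)=\max_i|Z_{n,i}(t)/Z_i(t)-1|$ be the relative error.

**Lemma V.2.** *For every bounded integer-valued stopping time $\tau$,*
$$\mathbb E\Big[1\wedge\sup_{t\le\tau}\delta(t)\Big]\le C\,\mathbb E\sum_{k<\tau}(n|Z(k)|)^{-1/2}.$$

*Proof.* Lemma IV.1(ii) and (iii) give $\delta(t)\le\delta(k)+CR_k/|Z(k)|$ on $[k,k+1]$. Summing up to the first integer at which $\delta>1$ yields
$$1\wedge\sup_{t\le\tau}\delta(t)\le C\sum_{k<\tau}\mathbf 1_{\{\delta(k)\le1\}}R_k/|Z(k)|.$$
On $\{\delta(k)\le1\}$ we have $|Z_n(k)|\le2|Z(k)|$, and Lemma V.1 finishes the proof. ∎

Now fix $t\le T$, put $m=\lfloor t\rfloor$, and define $Y_k=\psi_{t,k}(Z_n(k))$ for $0\le k\le m$. Then $Y_0=Z(t)$ and $\mathbb E|Z_n(t)-Y_m|\le Cn^{-1/2}$. It remains to bound $\mathbb E|Y_m-Y_0|$. The vectors $Y_k$ depend on future actions, so we bound them pathwise before taking expectations.

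Let $k<m$ and $Z_n(k)\ne0$. The vector $x_k=\psi_{k+1,k}(Z_n(k))$ is balanced, with $|x_k|\asymp|Z_n(k)|$. Therefore
$$(1-\zeta_k)x_k\le Z_n(k+1)\le(1+\zeta_k)x_k,\qquad \zeta_k:=CR_k/|Z_n(k)|.\tag{6}$$
Lemma IV.1(iii) gives $|Y_{k+1}-Y_k|\le\zeta_k|Y_k|$. Each of the two terms in (3) gives an upper bound for $|Y_k|$. Their geometric mean, together with (A1), yields
$$|Y_k|\le C|Z_n(k)|^{1/2}\omega(t-k),\qquad \omega(h)^2:=e^{\gamma_+h}\Big/\int_0^he^{-\gamma_+r}dr .$$
If $Z_n(k)=0$, the increment is zero. Thus Lemma V.1 gives
$$\mathbb E|Y_{k+1}-Y_k|\le Cn^{-1/2}\omega(t-k).\tag{7}$$

**Case (a).** For $h\ge1$ we have $\omega(h)\asymp e^{\gamma_+h}$, so (7) sums to at most $Cn^{-1/2}$.

**Case (e).** Here $\omega(h)=h^{-1/2}$, so (7) sums to at most $C(T/n)^{1/2}$. If $t>N:=\lceil n^{1/3}\rceil$, sum only over $k\ge m-N$ and use $|Y_{m-N}|+|Y_0|\le C/N$, which follows from (3). The total is at most $Cn^{-1/3}$.

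**Case (d).** By (3), $|Z(k)|\ge c/(1+k)$. Lemma V.2 with $\tau=\lceil t\rceil$ gives the bound $CT^{3/2}n^{-1/2}$.

**Case (b).** By (3), $|Z(k)|\ge ce^{\gamma_-k}$. Also $\omega(h)\asymp e^{\gamma_+h/2}$ for $h\ge1$. Let $j=\lfloor t\gamma_+/(\gamma_++|\gamma_-|)\rfloor$. Lemma IV.1(iii) gives $|Y_j-Y_0|\le d\,(1\wedge\delta(j))$. Using Lemma V.2 before $j$ and (7) after $j$,
$$\mathbb E|Y_m-Y_0|\le Cn^{-1/2}\big(e^{|\gamma_-|j/2}+e^{\gamma_+(t-j)/2}\big)\le Cn^{-1/2}e^{t/(2\tau_*)}.$$
In (b) and (d) we also use the trivial bound $E_n\le d$.

**Case (c) and part 4.** By (3),
$$1/|\psi_{r,s}(x)|\le C\big(1+e^{-\gamma_-(r-s)}/|x|\big).\tag{8}$$
Fix an integer $L$ such that $1/|\psi_{s+L,s}(x)|\le1/(8|x|)+C$.

*Extinction.* For a small constant $\eta\le\varepsilon_0$, the inequality $|x|\ge\eta$ implies $|\psi_{s+L,s}(x)|\ge2\eta$. Lemma V.1 and a union bound give $p_n(T)\le CTe^{-cn}$.

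With $j$ individuals infected, their number rises at rate at most $dbj$ and falls at rate at least $aj$. Comparison with a linear birth–death process shows that extinction within one unit of time has conditional probability at least $q^j$, for a constant $q>0$. Since $j\le dn$, part 4 follows.

*An inverse moment.* We claim that
$$\sup_k\mathbb E\big[|Z_n(k)|^{-1};\,Z_n(k)\ne0\big]\le C.\tag{9}$$
For a large constant $N$, put $V(x)=\min\{1/|x|,\,n/N\}$ for $x\neq0$, and $V(0)=0$. Let $x=Z_n(k)$.

If $n|x|\ge N$, Chebyshev's inequality gives $|Z_n(k+L)|\ge|\psi_{k+L,k}(x)|/2$ outside an event of conditional probability at most $C/(n|x|)$. Hence
$$\mathbb E[V(Z_n(k+L))\mid\mathcal F_k]\le\big(\tfrac14+C/N\big)/|x|+C\le V(x)/2+C .$$
If $n|x|<N$, the same expectation is at most $(1-q^N)V(x)$. Chebyshev's inequality also gives $\mathbb EV(Z_n(k))\le C$ for $k<L$. By iteration, $\mathbb EV(Z_n(k))\le C$ for all $k$. Since $1/|x|\le NV(x)$ on $\Omega_n\setminus\{0\}$, this proves (9).

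*Contraction.* By (8), $|\psi_{r,s}(x)|\ge c$ once $r-s\ge\gamma_-^{-1}\log(d/|x|)$. For a small constant $\rho\le\gamma_-/2$, it follows that
$$e^{-a\int_s^t|\psi_{r,s}(x)|dr}\le C|x|^{-1/2}e^{-\rho(t-s)}.\tag{10}$$
We split $\{Z_n(k)\ne0\}$ into three events.

- Suppose $\zeta_k\le1/2$. By (6), each of $x_k$ and $Z_n(k+1)$ is at most $1+2\zeta_k$ times the other. Lemma IV.1(iii) and (10) give $|Y_{k+1}-Y_k|\le C\zeta_k|Z_n(k)|^{-1/2}e^{-\rho(t-k)}$. By Lemma V.1 and (9), these terms contribute at most $Cn^{-1/2}$ in total.
- Suppose $\zeta_k>1/2$ and $Z_n(k+1)\ne0$. This event has probability at most $C/n$, by Lemma V.1 and (9). At time $k+2$, the two trajectories defining $Y_k$ and $Y_{k+1}$ have all coordinates in $[c/n,1]$. Lemma IV.1(iii) and (10) give $|Y_{k+1}-Y_k|\le C\min\{1,n^{3/2}e^{-\rho(t-k)}\}$, a bound that is trivial if $k+2>t$. The total contribution is at most $C(\log n)/n$.
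- Suppose $Z_n(k+1)=0$. These events are disjoint as $k$ varies, and contribute at most $d\,p_n(T)$.

This proves the upper bound in (c).

**Case (d) with one group.** The ratio $X=Z_n/Z$ satisfies $dX=\lambda ZX(1-X)\,dt+dM/Z$, and $1/Z\le C(1+t)$. The drift points towards $1$. By (5), $f=\mathbb E(X-1)^2$ therefore satisfies $f'\le C(1+t)(1+f)/n$, with $f(0)=0$. Thus $f\le CT^2/n$ on $[0,T]$ when $T\le\sqrt n$, as required.

**Case (e) with one group.** Let
$$H(x,y)=\frac{(x-y)^2}{x+y}=x-3y+\frac{4y^2}{x+y}.$$
Then $xH_x+yH_y=H$ and
$$x^2H_x+y^2H_y=\frac{(x-y)^2(x^2+4xy+y^2)}{(x+y)^2}\ge0 .$$
For $x,y>0$ and $x+h\ge0$,
$$H(x+h,y)-H(x,y)-hH_x=\frac{4y^2h^2}{(x+y)^2(x+y+h)}\le\frac{h^2}x .$$
The total jump rate is at most $2bnZ_n$. So the drift of $H(Z_n,Z)$ is at most $\nu H+2b/n$, where $\nu(t)=\sup_u(\lambda-\mu)$.

This supremum can be approached by measurable controls, so (A1) gives $\int_s^t\nu\le\log K$. Hence $\mathbb EH\le Ct/n$. Both $Z$ and $\mathbb EZ_n$ satisfy $y'\le\nu y-ay^2$, so both are at most $C/t$. The Cauchy–Schwarz inequality now gives $\mathbb E|Z_n(t)-Z(t)|\le Cn^{-1/2}$. This completes parts 1 and 4 of Theorem III.1. ∎

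### B. Lower Bounds

In this subsection $u$ is a deterministic control. We first note that
$$\mathbb E|Z_n(s)|\le C|Z(s)|.\tag{11}$$
Indeed, $h(r)=\mathbb E|\Phi(s,r)Z_n(r)|$ satisfies
$$h'=-\mathbb E|\Phi(s,r)Q(Z_n(r))|\le-ch^2/G(s,r),$$
by Lemma IV.1(i) and Jensen's inequality. Integrating $(1/h)'$ and using (3) gives (11).

The next lemma shows that fluctuations created at low prevalence persist.

**Lemma V.3.** *There is a constant $\varepsilon\in(0,1]$ with the following property. If*
$$t-s\ge\varepsilon/d,\qquad \int_s^t|Z|\le\varepsilon,\qquad \sigma:=\Big(\int_s^t\frac{dr}{n|Z(r)|}\Big)^{1/2}\le\varepsilon,$$
*then $\mathbb E|Z_n(t)-Z(t)|\ge c\sigma|Z(t)|$.*

*Proof.* The constants in this proof do not depend on $\varepsilon$. Since $(A-b|Z|)Z\le\dot Z\le AZ$, we have $|Z(r)|\asymp G(r,s)|Z(s)|$ on $[s,t]$. Since $\log|Z|$ is Lipschitz, we also have $1/(n|Z(r)|)\le C\sigma^2/\varepsilon\le C\sigma$ there.

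By (11), $x=Z_n(s)$ satisfies $|x|\le C|Z(s)|$ with probability at least $1/2$. Condition on such an $x$; all expectations below are conditional. Put $v(r)=\Phi(r,s)x$ and $N(r)=\int_s^r\Phi(r,r')\,dM(r')$. Then
$$Z_n(r)=v(r)+N(r)-\int_s^r\Phi(r,r')Q(Z_n(r'))\,dr',\tag{12}$$
so $\mathbb EZ_n\le v$. If $|v(t)|\le|Z(t)|/2$, the conditional error is at least $|Z(t)|/2$, which suffices. Otherwise $|v|\asymp|Z|$ on $[s,t]$, as we now assume.

*Moments.* Let $\xi=|N|/|v|$. By (5) and Lemma IV.1(i), $\mathbb E\xi(r)^2\le C\sigma^2$. By (12), $|Z_n|\le(1+\xi)|v|$, so $\mathbb E|Z_n|^2\le C|v|^2$. Inserting this in (12) gives $\mathbb E|Z_n|\ge(1-C\varepsilon)|v|$.

*The linear term.* The variable $W=\mathbf 1\cdot N(t)/|v(t)|$ is the terminal value of a centered martingale. Its jumps are at most $C\sigma$, and its predictable variation is
$$\asymp\int_s^t\frac{|Z_n(r)|}{n|v(r)|^2}\,dr .$$
For small $\varepsilon$, this gives $\mathbb EW^2\ge c\sigma^2$. The Burkholder–Rosenthal and Minkowski inequalities give $\mathbb EW^4\le C\sigma^4$. By Hölder's inequality, $\mathbb E|W|\ge c\sigma$. Since $W$ is centered,
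$$\mathbb E|W-w|\ge\tfrac12\mathbb E|W|\ge c\sigma\quad\text{for every real }w.\tag{13}$$

*The nonlinear term.* Let $y(r)=\psi_{r,s}(x)\le v(r)$, and put $D=|Z_n-y|/|v|$ and $P=|Z_n-y-N|/|v|$. Then $D\le2+\xi$ and $D\le P+\xi$. Moreover,
$$|Q(Z_n)-Q(y)|\le b(|Z_n|+|y|)\,|Z_n-y|\le b|v|^2(2D+2\xi+\xi^2).$$
Subtracting the equation for $y$ from (12) gives $\mathbb EP(r)\le C\int_s^r|v|\,(\mathbb EP+\sigma)$. Hence $\mathbb EP(t)\le C\varepsilon\sigma$.

Finally, $\mathbf 1\cdot(Z_n(t)-Z(t))/|v(t)|$ differs by at most $P(t)$ from $W-w$, where $w$ depends only on $x$. For small $\varepsilon$, (13) proves the lemma. ∎

*Proof of Theorem III.1, part 2.* Given $u$ and $t\le T$, take horizon $t$ and the normalized costs
$$c_1(r,z,u')=C\,\mathbf 1_{\{u'\ne u(r)\}},\qquad c_2(z)=-|z-Z^u(t)|.$$
Lemma IV.2 gives $J^*=0$, while $J_n^*\le J_n(u)=-\mathbb E|Z_n(t)-Z(t)|$. Therefore
$$\Delta_n(T)\ge\mathbb E|Z_n(t)-Z(t)|.$$

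Lemma V.3 on $[0,\varepsilon/d]$ now gives $\Delta_n(1)\ge cn^{-1/2}$. This settles (a) and (e).

In case (c), (8) gives $|Z(T)|\ge\eta$ for all controls, with a constant $\eta>0$. The costs $c_1=0$ and $c_2=\min\{|z|,\eta\}$ have $J^*=\eta$ and $J_n^*\le\eta(1-p_n(T))$. This settles (c).

Since $\Delta_n$ is nondecreasing and $\Delta_n(1)\ge cn^{-1/2}$, it suffices in (b) and (d) to treat horizons that exceed a large constant and for which $\underline B$ is below a small constant.

In case (b), let $s_*=T/(\tau_*|\gamma_-|)$. Use a minimal control on $[0,s_*]$ and a maximal one on $[s_*,T]$. By (3),
$$|Z(r)|\asymp e^{\gamma_-r}\ \text{ on }[0,s_*],\qquad |Z(r)|\asymp e^{-\gamma_+(T-r)}\ \text{ on }[s_*,T].$$
For a large constant $L$, the interval $[L,T-L]$ has $\int|Z|\le\varepsilon$ and $\sigma\asymp n^{-1/2}e^{T/(2\tau_*)}$. Also $|Z(T-L)|\ge c$. Lemma V.3 gives the bound.

In case (d), put $S=T/2$ and $S'=S+\gamma_+^{-1}\log S\le T$. Use a minimal control on $[0,S]$ and a maximal one on $[S,S']$. By (3), $|Z(r)|\asymp1/(1+r)$ on the first interval and $|Z(r)|\asymp e^{-\gamma_+(S'-r)}$ on the second. For a large constant $L$, the interval $[(1-1/L)S,\,S'-L]$ has $\int|Z|\le\varepsilon$ and $\sigma\asymp Sn^{-1/2}$. Lemma V.3 applies again. ∎

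**Remark (vanishing rates).** For $d=1$, case (b) also holds with $a=0$. In (4), use the upper bound $\psi\le\min\{1,v\}$. This still gives (7) with $\omega(h)=e^{\gamma_+h/2}$, and the same orders for $Z$ in the lower bound. Inequality (11) follows from Jensen's inequality. The only other use of $a>0$ is the lower bound for $\mathbb EW^2$. There, $(1/v)'\le\mu/v$ gives
$$\mathbb EW^2\ge c\int_L^{s_*}\frac{\mu}{nv}\ge \frac cn\Big(\frac1{v(s_*)}-\frac1{v(L)}\Big)\ge c\sigma^2 .$$
For the action set $[0,\bar\lambda]\times[0,\bar\mu]$ used in [2], the sharp horizon is therefore $(1/\bar\lambda+1/\bar\mu)\log n$.

### C. The Limit with a Cutoff

*Proof of Theorem III.3.* Put $\ell=\log n$. Running a minimal control for time $h$ multiplies $|Z|$ and $\mathbb E|Z_n|$ by at most $Ce^{\gamma_-h}$. Also $\mathbb P(Z_n\ne0)\le n\,\mathbb E|Z_n|$.

*Suppose $T\le\ell/(2b)$.* Then $|Z(t)|\ge\varepsilon_0e^{-bt}>1/n$ on $[0,T]$, so $J_n^\flat=J^*$. Lemma V.2 gives $E_n(T)\le Cn^{-1/4}$, and (2) applies.

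*Suppose $T\ge\ell^2$.* Both $J_n^*$ and $J_n^\flat$ are at least $J^0:=\inf_uT^{-1}\int_0^Tg(t,0,u(t))\,dt$. Use a minimal control for time $C\ell$, so that $|Z|$ and $\mathbb E|Z_n|$ fall below $n^{-2}$. Then follow a control that is nearly optimal for $J^0$. The cost in either system is at most $J^0+C/\ell$.

*Suppose $\ell/(2b)<T<\ell^2$.* Let $\tau$ be the first integer with $|Z(\tau)|\le\ell^6/n$, capped at $\lceil T\rceil$. Let $J^\sharp$ be the optimal deterministic value when $Z$ is reset to $0$ at $\tau$. For every policy, Lemma V.2 gives $\mathbb E[1\wedge\sup_{t\le\tau}\delta(t)]\le C/\ell$. Also $|Z|>1/n$ on $[0,\tau]$. Using $g(t,z,u)\ge g(t,0,u)$ after $\tau$, we obtain
$$J_n^*\ge J^\sharp-C/\ell,\qquad J_n^\flat\ge J^\sharp.$$

Conversely, take a control that is nearly optimal for $J^\sharp$. If $\tau<T$, replace it on $[\tau,\tau+h]$ by a minimal control, where $h=C\log\ell$. By (11), both $|Z|$ and $\mathbb E|Z_n|$ are at most $1/(n\ell)$ at time $\tau+h$. The cost in either system is then at most $J^\sharp+C/\ell+h/T$, and $h/T\le C(\log\ell)/\ell$.

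The controls used in all three ranges are deterministic. ∎

## VI. Examples

### A. Feedback at Criticality

With two groups, a controller can turn fluctuations between the groups into a downward drift that the mean-field system does not see.

*Proof of Theorem III.1, part 3.* Let $z_0=(1,1)$ and $\mu_i=1$. For $u=\pm1$, let $\lambda_{i1}=(2+u)/4$ and $\lambda_{i2}=(2-u)/4$. Then $A\mathbf 1=0$, so this model is in case (e). Adding an action $u=0$ with all $\lambda_{ij}=1$ gives a model in case (d), with $\gamma_+=1$.

Put $X=Z_{n,1}+Z_{n,2}$ and $D=Z_{n,1}-Z_{n,2}$. Under $u=\pm1$, their drifts are
$$-X^2/2+uD(2-X)/4\qquad\text{and}\qquad-(1+f)D,$$
where $f=X/2+uD/4\in[0,1]$. In the mean-field system the two coordinates stay equal, and $|Z(t)|=2/(1+t)$ for all controls with values $\pm1$.

Use the feedback $u=-\operatorname{sign}D(t-)$ on $[0,S]$, taking $u=1$ when $D(t-)=0$. Assume that $S$ exceeds a large constant and that $\theta:=S^{3/2}n^{-1/2}$ is below a small one. The mean $m=\mathbb EX$ satisfies
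$$m'\le-m^2/2-\mathbb E[|D|(2-X)]/4 .$$
Hence $m(t)\le2/(1+t)$, and
$$\frac1{m(S)}-\frac1{|Z(S)|}\ge cS^2\int_{S/2}^S\mathbb E\big[|D|(2-X)\big]\,dt.\tag{14}$$

Let $w=(nS)^{-1/2}\ge1/n$. From $(\mathbb ED^2)'\le-2\mathbb ED^2+Cm/n$ we get $\mathbb ED^2\le Cw^2$ on $[S/2,S]$. Since $X^2\le2X$, it follows that $\mathbb E[|D|X]\le CS^{-1/2}w$ there. By Lemma V.2, $\mathbb P(X(t)\ge1/(2S))\ge1/2$ for $t\le S$.

The function $\varphi(x)=(x^2+w^2)^{1/2}$ is convex and $1$-Lipschitz, with $\varphi''\ge1/(12w)$ on $[-2w,2w]$. The process $D$ jumps by $\pm1/n$ at total rate at least $nX$. So the drift of $\varphi(D)$ is at least
$$-2|D|+\frac{X}{24nw}\mathbf 1_{\{|D|\le w\}}\ \ge\ -3|D|+\frac w{48}\mathbf 1_{\{X\ge1/(2S)\}}.$$
Integrating over $[S/2,S]$ and using $\mathbb E\varphi(D(S))\le Cw$ gives $\int_{S/2}^S\mathbb E|D|\ge cwS$. Therefore (14) yields
$$1/m(S)-1/|Z(S)|\ge cS\theta.\tag{15}$$

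In the two-action model, the costs $c_1=0$ and $c_2=|z|$ now give $\Delta_n(S)\ge c\theta/S=c(S/n)^{1/2}$.

In the three-action model, continue with $u=0$ until time $S'=S+\log S$. During this period $m'\le m(1-m)$, and $|Z|$ solves the corresponding equation. By (15), $1/m(S')-1/|Z(S')|\ge c\theta$, while $|Z(S')|\in[2/3,1]$. Hence $m(S')\le|Z(S')|-c\theta$.

Take $c_2=|z|$, and charge a large constant running cost for using $u=0$ before $S$ or $u\ne0$ after $S$. Lemma IV.2 gives $J^*=|Z(S')|$, while $J_n^*\le m(S')$. Thus $\Delta_n(2S)\ge c\theta$.

Both bounds hold for $C\le S\le cn^{1/3}$. Monotonicity of $\Delta_n$ and $\Delta_n(1)\ge cn^{-1/2}$ give $\Delta_n(T)\ge c\overline B$ for all $T\ge1$. ∎

### B. A Fixed Linear Cost

The lower bound in case (b) used costs that depend on the horizon, but the constant $\tau_*$ is already sharp for a fixed linear cost. Let $d=1$, $\lambda=2$ and $\mu=1+2u$ with $u\in[0,1]$, and minimize the time average of $z+u$. Here $\gamma_\pm=\pm1$ and $\tau_*=2$. Since $(\log Z)'=1-2(Z+u)$, the control $u\equiv0$ is optimal for the mean-field system, and $J^*=1/2+O(1/T)$.

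Let $T=\alpha\log n$. For $\alpha<2$, Theorem III.1 gives $J_n^*\to1/2$.

For $\alpha>2$, use $u=1$ until time $\log n+\log\log n$ and $u=0$ afterwards. During the first phase $\mathbb EZ_n(t)\le e^{-t}$, so the infection survives it with probability at most $1/\log n$. Hence
$$\limsup_{n\to\infty}J_n^*\le1/\alpha<1/2 .$$
On the other hand, case (c) applied to the single action $u=0$ shows that this control has cost $1/2+o(1)$ in the finite system. Thus both the convergence of the optimal values and the asymptotic optimality of the mean-field control fail for every $\alpha>\tau_*$.
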